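# Shrink and Finish: GNNs of Any Depth with Polylogarithmically Many Asynchronous Messages per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many messages an asynchronous Graph Neural Network (GNN) needs to do the work of a synchronous one. Faber and Wattenhofer showed that asynchrony makes the cost of flooding independent of distance. However, their general simulation of an $L$-layer GNN makes every node speak $\Theta(L)$ times. We prove that on bounded-degree graphs the saving extends to every GNN. One deterministic protocol simulates any number of layers while each node broadcasts only polylogarithmically many times, for example $O(\log^2 n)$ times on $n$-node graphs of degree at most four. The protocol uses no identifiers, ports, randomness or knowledge of $n$, and it tolerates arbitrary delays. The same bound holds for every delay-independent function that is computable in this model at all. We finish with lower bounds: degree four already forces $\Omega(\log n)$ broadcasts per node, a polynomial dependence on the degree is unavoidable, and so are messages of polynomial length.

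## 1 Introduction

A synchronous GNN pays for depth with messages, because every layer uses every edge. Long-range tasks need many layers. Even on a path with $n$ nodes, reaching the full power of the Weisfeiler-Lehman test (1-WL) takes $\Omega(n)$ layers and therefore $\Omega(n^2)$ messages.

Faber and Wattenhofer [12] proposed GwAC, a framework in which the computation spreads from a starting node and nodes react to single messages. They prove that GwAC carries information between two nodes with a number of messages linear in the number of edges, whatever the distance. They also prove that GwAC simulates synchronous GNNs. The second result does not inherit the saving of the first, since it replays the layers one by one. This leaves open whether asynchrony helps only for tasks like flooding or for deep GNNs in general.

The obstacle is anonymity. With identifiers, the starting node could collect the graph. Without them, the best it can hope for is an equitable partition, such as the one found by 1-WL. Sequential algorithms find this partition quickly by processing only the smaller parts of a class that splits. An anonymous node does not know whether it is in a smaller part. It may not even know that its class has split, because the other members can be far away.

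Our protocol, *Shrink and Finish*, lets each node keep an upper bound on the size of its class and become active only when this bound drops. On a graph of maximum degree $\Delta$, the bounds are integers with no prime factor above $\Delta$, and there are few such integers. Bounds can be far too large during the run. However, the bound of the starting node is exact, and nodes finish in an order that forces all other final bounds to be exact too. Our contributions are the following:

- We simulate every synchronous GNN, of any depth, with $(\log n)^{O(1)}$ broadcasts per node on bounded-degree graphs. The simulation is deterministic and correct under all delays. For degree $O(\log n)$, it needs $n^{o(1)}$ broadcasts per node.
- We show that this bound applies to every deterministic asynchronous model whose outputs do not depend on the delays.
- We prove that $\Omega(n\log n)$ messages are necessary for degree four, where our protocol sends $O(n\log^2 n)$.
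- We prove that a restriction on the degree is necessary: sparse graphs of degree $\Theta(\sqrt n)$ can force $\Omega(n^{3/2})$ messages.

## 2 Related Work

Synchronous GNNs are at most as expressive as 1-WL and can match it [21, 23]. Aamand et al. [1] match it with small networks and short messages. Rosenbluth and Grohe [22] match it uniformly over all graph sizes with recurrent GNNs. In these constructions, every node speaks in every round.

**Synchronizers.** The simulation in GwAC [12] follows the $\alpha$ synchronizer of Awerbuch [4]. Ghaffari and Trygub [13] give a deterministic synchronizer with polylogarithmic overhead for networks with identifiers. A synchronizer still delivers all messages of the simulated algorithm, so it cannot remove the factor $L$. The Flood and Echo Net [19] organizes messages into sweeps from a starting node, each of linear cost.

**Anonymous Networks.** Views and quotient graphs describe what anonymous nodes can compute [2, 6, 24]. With a leader, Di Luna and Viglietta [10] compute all functions of the input multiset in $O(n)$ rounds with messages of polynomial length, even in dynamic networks. Building views round by round takes $\Theta(n)$ broadcasts per node in the worst case. We know of no earlier deterministic protocol that finds the quotient graph of an anonymous broadcast network with $o(n)$ broadcasts per node, even for degree three. The single starting node matters. If all nodes of an anonymous asynchronous ring may start, computing the AND of their inputs takes $\Omega(n^2)$ messages [3].

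**Partition Refinement.** Hopcroft's rule [15] computes the stable 1-WL coloring sequentially in near-linear time [8]. Berkholz et al. [5] prove that its logarithmic factor is optimal for a class of refinement algorithms. Our first lower bound adapts their idea of repeated halving, with the parity gadgets of Cai et al. [7], to arbitrary protocols. Our second is in the spirit of the lower bound for termination detection by Chandy and Misra [9].

Several ingredients of our protocol are known. Overestimating a class size by counting edges in two ways is the idea behind the guesses of Di Luna and Viglietta [10, Lemma 4.5]. The order of finishing comes from Dijkstra and Scholten [11], and we use Lamport's logical clocks [16]. We count nodes by splitting mass, as do Michail et al. [20]. That bounded degree allows only small primes is familiar from automorphism groups [18].

## 3 Simulation with Few Messages

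Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges and maximum degree $\Delta$. Every node $v$ has a feature $x_v$, which is a finite string, and a set of neighbors $N(v)$. A *synchronous GNN* with $L$ layers computes

$$h_v^0=f_0(x_v),\qquad h_v^{l+1}=f_{l+1}\big(h_v^l,\ \{\!\{h_w^l:w\in N(v)\}\!\},\ \{\!\{h_w^l:w\in V\}\!\}\big)$$

for arbitrary computable functions $f_l$. This covers all permutation-invariant aggregations, including attention and global readout.

An *asynchronous model* follows GwAC. Initially, each node knows its feature and, as in the simulation of [12], its degree. One starting node $r$ receives an `origin` message. A node that receives a message updates its state and may *broadcast*, which sends the same message to all its neighbors. Each copy arrives after an arbitrary finite delay, in any order, and does not reveal its sender. All nodes use the same deterministic functions. As in [12, 17], we describe these functions as a protocol and do not restrict them to a particular neural architecture.

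Several broadcasts in one step can be bundled into one. If silence must be expressed by `noop` messages that the receiver discards, our upper bounds grow by a factor of at most $\Delta+1$.

### 3.1 The Main Result

**Definition 1 (Simulation)** *An asynchronous model simulates a synchronous GNN if, for all inputs, starting nodes and delays, it sends finitely many messages and every node $v$ outputs $h_v^L$. Outputs cannot be revised.*

A partition of $V$ is *equitable* if nodes in the same class have the same feature and the same number of neighbors in each class. Its *table* lists these features and numbers, together with the class sizes. A positive integer is *$\Delta$-smooth* if it has no prime factor above $\Delta$. Let $\Psi(n,\Delta)$ be the number of $\Delta$-smooth integers up to $n$.

**Theorem 1** *There is one deterministic asynchronous protocol with the following properties for all inputs, starting nodes and delays.*

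1. *Every node learns the table of a common equitable partition, and its own class. The starting node is marked and alone in its class.*
2. *Every node broadcasts $O(\Delta^8\,\Psi(n,\Delta))$ times.*
3. *Message lengths and local computation are polynomial in the input size.*

*Consequently, every synchronous GNN, of any depth, can be simulated with $O(\Delta^8\,\Psi(n,\Delta))$ broadcasts per node.*

Section 4 presents the protocol. The consequence follows by induction over the layers: $h_v^l$ depends only on the class of $v$, and the table gives both multisets in the next layer. Thus a node that knows the table computes all its embeddings without further messages.

### 3.2 Consequences

Let $\pi(\Delta)$ be the number of primes up to $\Delta$. The exponents in the factorization of an integer up to $n$ sum to at most $\log_2n$, so

$$\Psi(n,\Delta)\le\binom{\lfloor\log_2n\rfloor+\pi(\Delta)}{\pi(\Delta)}.$$

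This is $n^{o(1)}$ when $\Delta=O(\log n)$, since then $\pi(\Delta)=o(\log n)$. For fixed $A>1$, it is known that $\Psi(n,(\log n)^A)=n^{1-1/A+o(1)}$ [14].

**Corollary 1** *For any depth, the following numbers of broadcasts per node suffice.*

| Maximum degree | Broadcasts per node |
|---|---|
| $\Delta\le4$ | $O(\log^2n)$ |
| constant $\Delta$ | $O((\log n)^{\pi(\Delta)})$ |
| $\Delta=O(\log n)$ | $n^{o(1)}$ |
| $\Delta\le(\log n)^A$ for fixed $A>1$ | $n^{1-1/A+o(1)}$ |

Theorem 1 also compresses asynchronous models. In the *lockstep run* of a model, $r$ receives `origin` in round 1. In each later round, every node receives the messages that its neighbors broadcast in the previous round, in lexicographic order. By induction, nodes in one class of the partition in Theorem 1 behave identically in this run. So each node can replay the run on the table until its own class outputs.

**Corollary 2** *Suppose that every node of an asynchronous model produces an output that does not depend on the delays. Then the same outputs can be computed with $O(\Delta^8\,\Psi(n,\Delta))$ broadcasts per node.*

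## 4 Shrink and Finish

### 4.1 The Two Rules

We first work in an idealized *round model*, in which nodes know $n$ and can read nearby labels for free. Section 4.3 removes both assumptions.

Every node holds a *label* with five entries:

- a positive integer *size*, written $s(\lambda)$ for a label $\lambda$;
- a *rank*, which is either a nonnegative integer or `idle`;
- the *round* in which the label was created;
- the *predecessor*, which is the node's previous label;
- a *note*.

A label, and a node holding it, is *busy* if its rank is an integer. The starting node begins with the label $(1,0,0,\bot,x_r)$. Every other node $v$ begins with $(n+1,\texttt{idle},0,\bot,x_v)$.

Write $\lambda(w)$ for the current label of $w$, and $c(w,\mu)$ for the number of neighbors of $w$ that currently hold $\mu$. The *record* of a node $u$ with label $\mu$ is the multiset

$$\mathrm{rec}(u)=\{\!\{(\lambda(w),c(w,\mu)):w\in N(u)\}\!\}.$$

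Let $\mu$ be a busy label held by a neighbor of $v$. Put $c=c(v,\mu)$. Let $d$ be the largest multiplicity of $(\lambda(v),c)$ in $\mathrm{rec}(u)$, over the neighbors $u$ of $v$ that hold $\mu$. We call $(\mu,c,d)$ an *offer* to $v$ of *value* $s(\mu)\,d/c$. Note that $1\le c,d\le\Delta$. Table 1 gives the two possible moves.

**Table 1:** The moves of a node $v$ in round $t$. The new label also stores $t$ and the old label.

| Move | Condition | New size | New rank | Note |
|---|---|---|---|---|
| `shrink` | The value of some offer to $v$ is an integer below $s(\lambda(v))$. | that value | $t$ if $v$ was idle, otherwise unchanged | that offer |
| `finish` | $v$ is busy, neither $v$ nor a neighbor can shrink, and no busy neighbor has a larger rank. | unchanged | `idle` | $\mathrm{rec}(v)$ |

If several offers qualify, any of them may be used. A node is *enabled* if it can move. *Time $t$* is the moment after round $t$. In round $t\ge1$, an arbitrary, possibly empty, set of enabled nodes moves simultaneously, based on the labels at time $t-1$. A run is *complete* if eventually no node is enabled. Appendix A shows an example.

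### 4.2 Theoretical Analysis

Fix a run, and let $V_\lambda$ be the set of nodes that hold $\lambda$ at some time. Appendix B proves the following lemmas.

**Lemma 1** *Every node moves at most $2\Psi(n,\Delta)$ times.*

**Lemma 2** *Every label satisfies $|V_\lambda|\le s(\lambda)$.*

The first lemma holds because the sizes of a node descend through smooth integers. The second follows by counting edges. We call $\lambda$ *exact* if $|V_\lambda|=s(\lambda)$.

**Lemma 3** *In a complete run, all nodes end idle. Every node $v\ne r$ that moves has a neighbor whose last move is in a strictly later round than the last move of $v$.*

The neighbor whose offer made $v$ busy has to wait for $v$.

**Lemma 4** *Let $\kappa$ be an exact label created by `finish` in round $t$. Let $\lambda$ be a label held at time $t-1$ by a node with a neighbor in $V_\kappa$. Then $\lambda$ is exact. Moreover, all nodes of $V_\lambda$ hold $\lambda$ at time $t-1$ and have the same number of neighbors in $V_\kappa$.*

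An exact class whose members agree on their record offers true sizes. It can finish only if no neighbor can use these offers. Together with Lemma 3, this spreads exactness from $r$ backward in time.

**Lemma 5** *In a complete run, the final label of every node is exact and was created by `finish`.*

**Lemma 6** *In a complete run, the partition by final labels is equitable, and $r$ is alone in its class.*

### 4.3 From Rounds to Messages

The *view* of depth 0 of a node is its label. Its view of depth $j+1$ is its label together with the multiset of its neighbors' views of depth $j$. The view of depth 2 determines the record, the view of depth 3 determines the offers, and the view of depth 4 determines both conditions in Table 1. A node therefore needs to reconsider its situation only after a move within distance four.

**Lemma 7** *If $r$ knows $n$, an asynchronous protocol executes a complete run of the round model with $O(\Delta^8\,\Psi(n,\Delta))$ broadcasts per node. When $r$ executes `finish`, every node already holds its final label.*

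Appendix C.1 gives the protocol. Nodes announce their moves within distance four and collect views on demand. Logical clocks let them skip all rounds in which nothing happens nearby.

**Lemma 8** *With $O(1)$ broadcasts per node, $r$ can learn the multiset of any values that the nodes hold. In particular, it can learn $n$.*

The protocol of Theorem 1 has three stages. It counts the nodes, runs Shrink and Finish, and then collects and distributes the table. Appendix C.3 has the details.

## 5 Lower Bounds

Let $\mathcal W$ be a synchronous GNN without global readout, with at least $n$ layers, whose functions $f_l$ are injective. It has the full power of 1-WL on $n$-node graphs. The following bounds hold even for models that know $n$. Appendix D contains the proofs.

**Theorem 2** *For infinitely many $n$, there is an $n$-node input of maximum degree four on which every simulation of $\mathcal W$ makes $\Omega(n\log n)$ broadcasts in the lockstep run.*

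The graph contains a bundle of parallel wires whose classes must be halved $\Omega(\log n)$ times. A parity circuit releases each halving only after the previous one has crossed the bundle in every class. Thus the linear cost of flooding does not extend to all GNNs, and Theorem 1 is optimal for degree four up to one logarithmic factor.

**Theorem 3** *For infinitely many $n$, every simulation of $\mathcal W$ has an execution on an $n$-node input with $m<2n$ and $\Delta=\Theta(\sqrt n)$ in which $\Omega(\Delta)$ nodes of degree $\Delta$ each broadcast $\Omega(\Delta)$ times. This execution has $\Omega(n^{3/2})$ messages.*

Here the computation passes through a hidden sequence of high-degree nodes. Under arbitrary delays, a silent candidate may just be slow. At each step, the model has to hear from all wrong candidates before the right one answers.

**Lemma 9** *There is a GNN with a one-bit output such that every simulation, in some execution on an $n$-node path, sends $\Omega(n)$ bits over one edge.*

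So any deterministic simulation with polylogarithmically many broadcasts per node needs messages of polynomial length.

## 6 Conclusion, Limitations, and Future Work

On bounded-degree graphs, the number of messages that an asynchronous GNN needs does not grow with the depth of the GNN it replaces. Polylogarithmically many broadcasts per node suffice, deterministically and under all delays. Neither the dependence on $n$ nor the dependence on the degree can be removed.

The result concerns the number of messages. The simulated layers must still be evaluated locally, and we make no claim that training finds the protocol. We did not optimize the factor $\Delta^8$. The main open question is whether smooth numbers belong to the problem or only to our solution: do $(\Delta\log n)^{O(1)}$ broadcasts per node suffice for every $\Delta$?

## A An Example of Shrink and Finish

Take the path $u-r-v-w$ with equal features, and let every enabled node move in every round. The table shows the sizes. A star marks a busy node.

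| Time | $u$ | $r$ | $v$ | $w$ |
|---|---|---|---|---|
| 0 | 5 | 1* | 5 | 5 |
| 1 | 2* | 1* | 2* | 5 |
| 2 | 2 | 1* | 2* | 2* |
| 3 | 1* | 1* | 1* | 2* |
| 4 | 1 | 1* | 1* | 1* |
| 5 | 1 | 1* | 1* | 1 |
| 6 | 1 | 1* | 1 | 1 |
| 7 | 1 | 1 | 1 | 1 |

In round 1, $u$ and $v$ take the same exact label. In round 2, $w$ takes size 2, which is too large: the offer assumes that $u$ also has a neighbor like $w$. In the same round, $u$ finishes. Now $r$ sees two different labels and offers size 1 to each. The correction reaches $w$ in round 4.

## B Refinement Proofs

### B.1 Proof for Lemma 1

We claim that every busy label has a $\Delta$-smooth size of at most $n$. This holds for the initial label of $r$. Every other busy label comes from an offer $(\mu,c,d)$ with $\mu$ busy. Its size is an integer below $n+1$ that divides $s(\mu)d$, and $s(\mu)d$ is $\Delta$-smooth by induction.

Each `shrink` lowers the size of a node, and `finish` keeps it. So a node shrinks at most $\Psi(n,\Delta)$ times. A node other than $r$ starts idle and must shrink before each `finish`. The node $r$ has size 1, so it never shrinks and finishes at most once. ∎

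### B.2 Proof for Lemma 2

We use induction on the round of the label. The claim holds for initial labels. If `finish` creates $\kappa$ with predecessor $\mu$, then $V_\kappa\subseteq V_\mu$ and $s(\kappa)=s(\mu)$.

Suppose `shrink` creates $\lambda'$ in round $t$ with predecessor $\lambda$ and note $(\mu,c,d)$. All of this is stored in $\lambda'$. So at time $t-1$, every node of $V_{\lambda'}$ holds $\lambda$ and has exactly $c$ neighbors holding $\mu$. Let $u$ be such a neighbor. Since $d$ is defined as a maximum, $(\lambda,c)$ occurs at most $d$ times in $\mathrm{rec}(u)$. Hence $u$ has at most $d$ neighbors in $V_{\lambda'}$. Counting adjacent pairs gives

$$c\,|V_{\lambda'}|\le d\,|V_\mu|\le d\,s(\mu)=c\,s(\lambda').\qquad∎$$

### B.3 Proof for Lemma 3

If some node is busy and no node can shrink, a busy node of largest rank can finish. So a complete run ends with all nodes idle. In particular, the last move of any node is a `finish`.

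Let $v\ne r$ turn from idle to busy for the last time in round $t$, and let it finish in round $t'>t$. This is its last move. The offer that $v$ used in round $t$ came from a neighbor $u$ that was busy at time $t-1$, with rank at most $t-1$. The rank of $u$ does not change while $u$ stays busy.

The node $u$ cannot finish in round $t$, because $v$ can shrink at time $t-1$. It cannot finish in rounds $t+1,\dots,t'$, because $v$ is busy with the larger rank $t$ at times $t,\dots,t'-1$. Since $u$ ends idle, it moves after round $t'$. ∎

### B.4 Proof for Lemma 4

Let $\mu$ be the predecessor of $\kappa$, which is busy. We have $V_\kappa\subseteq V_\mu$ and, by Lemma 2, $|V_\kappa|=s(\kappa)=s(\mu)\ge|V_\mu|$. So $V_\kappa$ is precisely the set of nodes holding $\mu$ at time $t-1$. All labels, counts and offers below refer to that time.

Let $v$ hold $\lambda$ and have $c\ge1$ neighbors in $V_\kappa$. Put

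$$B=\{w:\lambda(w)=\lambda\text{ and }c(w,\mu)=c\}.$$

All nodes of $V_\kappa$ have the same record, namely the note of $\kappa$. So they all have the same number $d$ of neighbors in $B$. Counting adjacent pairs gives $c|B|=d|V_\kappa|=d\,s(\mu)$. Thus $(\mu,c,d)$ is an offer to $v$, and its value is the integer $|B|$.

A neighbor of $v$ finishes in round $t$, so $v$ cannot shrink. Together with $B\subseteq V_\lambda$ and Lemma 2, this gives

$$s(\lambda)\le|B|\le|V_\lambda|\le s(\lambda).$$

Hence $\lambda$ is exact and $V_\lambda=B$, which proves all claims. ∎

### B.5 Proof for Lemma 5

Let $M$ be the set of nodes that move. It contains $r$, which starts busy and ends idle. For $v\in M$, let $\tau(v)$ be the round of its last move. By Lemma 3, this move is a `finish`.

We show by downward induction on $\tau(v)$ that the final label of $v\in M$ is exact. For $v=r$, the label has size 1 and a holder, so it is exact by Lemma 2. For $v\ne r$, Lemma 3 gives a neighbor $u$ with $\tau(u)>\tau(v)$. The final label of $u$ is exact by induction, and $v$ already holds its final label at time $\tau(u)-1$. By Lemma 4, that label is exact.

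Lemma 4 also shows that every neighbor of a node in $M$ holds an exact label at some time. A label of size $n+1$ is never exact, so this neighbor lies in $M$. Since $G$ is connected, $M=V$. ∎

### B.6 Proof for Lemma 6

For a final label $\kappa$, let $F_\kappa$ be the class of nodes that end with $\kappa$. Call a function on $V$ *uniform* if it is constant on every class. A final label contains all earlier labels of its holder. So features are uniform, and so is the indicator $\mathbf 1_{V_\lambda}$ for every label $\lambda$.

Let $\kappa$ be a final label from round $t$. By Lemmas 5 and 4,

$$|N(w)\cap V_\kappa|=\sum_\lambda c_\lambda\,\mathbf 1_{V_\lambda}(w)\qquad\text{for all }w\in V,$$

where $\lambda$ ranges over the labels held at time $t-1$ by nodes with a neighbor in $V_\kappa$, and each $c_\lambda$ is a constant. Hence $w\mapsto|N(w)\cap V_\kappa|$ is uniform.

The set $V_\kappa$ is the disjoint union of $F_\kappa$ and of some classes $F_{\kappa'}$ whose labels were created later. By downward induction on the round of $\kappa$, we may subtract the uniform functions $w\mapsto|N(w)\cap F_{\kappa'}|$. Therefore $w\mapsto|N(w)\cap F_\kappa|$ is uniform, and the partition is equitable. The final label of $r$ has size 1, so $r$ is alone in its class. ∎

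## C Simulation Proofs

### C.1 Proof for Lemma 7

Every message carries $n$, so a node can form its initial label when it is first contacted. Each node $v$ keeps a clock $k_v$, initially 0, and a set of rounds in which it *attempts* to move. A new attempt always lies above the current clock. The label of $v$ at time $t$ is *settled* once $k_v\ge t$ and all attempts of $v$ in rounds up to $t$ are resolved. A settled label can no longer change.

Algorithm 1 shows the protocol. Messages with $j=4$ are internal events of a node. Nodes store all `view` messages, including those that arrive before they are needed. Waiting in line 10 does not block the handling of other messages.

**Algorithm 1:** Shrink and Finish at node $v$. The node $r$ begins by handing itself `notice(0,4)`.

```
 1  on the first copy of notice(t,j):
 2      if j ≥ 1: broadcast notice(t,j-1)
 3      if this is the first notice with round t:
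 4          k_v = max(k_v, t) + 1
 5          register an attempt in round k_v
 6          hand ask(k_v,4) to v itself
 7  on the first copy of ask(t,j):
 8      k_v = max(k_v, t-1)
 9      if j ≥ 1: broadcast ask(t,j-1)
10      wait until the label at time t-1 is settled and,
            if j ≥ 1, deg(v) messages view(t,j-1,·) have arrived
11      W = the view of depth j formed from that label and those messages
12      if j ≤ 3: broadcast view(t,j,W)
13      else: resolve the attempt in round t:
14          if W shows that v is enabled:
15              move, and hand notice(t,4) to v itself
```

**Every wait ends.** We use lexicographic induction on $(t,j)$. After line 8, we have $k_v\ge t-1$. All attempts of $v$ in earlier rounds are eventually resolved by induction, so its label at time $t-1$ becomes settled. If $j\ge1$, every neighbor receives `ask(t,j-1)` and, by induction, broadcasts the requested view at some point.

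**The moves form a run.** For each pair $(t,j)$, a node broadcasts at most one view. So the $\deg(v)$ messages in line 10 consist of one message from each neighbor. By induction on $j$, the value $W$ is the true view of depth $j$ at time $t-1$. Thus the nodes that move in round $t$ are enabled at time $t-1$, and they move as in Table 1. In particular, Lemma 1 applies.

**There are few broadcasts.** Treat the start as a move of $r$ in round 0. Then each node still has at most $2\Psi$ moves, where $\Psi=\Psi(n,\Delta)$. A ball of radius four has at most $\beta=1+\Delta+\dots+\Delta^4$ nodes.

A node receives a notice for round $t$ exactly if a node in its ball moves in round $t$. This happens for at most $2\beta\Psi$ rounds, so each node makes at most $2\beta\Psi$ attempts. A node receives an `ask` for round $t$ only if a node in its ball attempts round $t$. This happens for at most $2\beta^2\Psi$ rounds. For each round, a node broadcasts at most four messages of each type. Its total is at most $8\beta\Psi+16\beta^2\Psi=O(\Delta^8\Psi)$.

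**The run is complete.** Suppose $v$ is enabled under the final labels. Then $v$ or a neighbor is busy, so some node in the ball of $v$ has moved. Let $t$ be the last round with a move in this ball. The node $v$ receives a notice for $t$ and attempts a round $t'>t$. Its view of depth 4 at time $t'-1$ is its final one. So $v$ moves in round $t'$, which contradicts the choice of $t$.

**The starting node executes its move last.** All nodes move by Lemma 5. For $v\ne r$, Lemma 3 gives a neighbor $u$ whose last move is in a round $\tau(u)>\tau(v)$. Before $u$ executes this move, it needs a view from $v$. The node $v$ sends this view only after settling its label at time $\tau(u)-1\ge\tau(v)$. So $v$ executes its last move before $u$ does. If we keep passing to such a neighbor, $\tau$ increases strictly, and we must arrive at $r$. ∎

### C.2 Proof for Lemma 8

The node $r$ takes level 0. Every other node takes level $\ell+1$, where $\ell$ is the first level it hears. Each node broadcasts its level once. The *parents* of a node are its neighbors whose level is one smaller, and its *children* are those whose level is one larger. After hearing $\deg(v)$ levels, $v$ knows how many of each it has. Every $v\ne r$ has $p(v)\ge1$ parents.

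Represent the value of $v$ by a unit vector $e_v$ in the rational vector space with one coordinate for each possible value. Once $v$ has its value and a share from every child, it computes

$$M(v)=e_v+\text{the sum of these shares}.$$

If $v\ne r$, it broadcasts the share $M(v)/p(v)$ together with its level, by which its parents recognize the share. Each share is added by exactly $p(v)$ nodes. By downward induction on $\ell$, the sum of $M(v)$ over level $\ell$ equals the sum of $e_v$ over all levels at least $\ell$. Hence $M(r)=\sum_{v\in V}e_v$, which is the required multiset. All denominators divide $(\Delta!)^n$, so the numbers have polynomial length. ∎

### C.3 Proof for Theorem 1

First, $r$ learns $n$ by Lemma 8. Second, it starts Algorithm 1. Third, after executing `finish`, it broadcasts its label in a `final` message. Every other node broadcasts its own label when it first receives a `final` message. By Lemma 7, these are the final labels of a complete run.

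After $\deg(v)$ such messages, $v$ forms the pair of its label and the multiset of its neighbors' labels. The node $r$ collects the multiset of all pairs by Lemma 8. By Lemma 6, this gives the table of an equitable partition in which $r$ is alone. It marks its class and floods the table. The first and third stages take $O(1)$ broadcasts per node, so Lemma 7 gives the bound.

A run has at most $n(2\Psi+1)\le3n^2$ distinct labels. We store labels as directed acyclic graphs with shared subterms. Each attempt raises the largest clock by at most one, so round numbers are at most $2n\beta\Psi$. A view contains at most $\beta$ labels. Hence all messages have polynomial length, and all comparisons and updates take polynomial time. ∎

## D Lower Bound Proofs

The *history* of a node consists of its initial state and the messages it received in each round so far. Nodes with equal histories have made the same broadcasts and outputs.

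### D.1 Proof for Theorem 2

**The graph.** Fix $k\ge2$. All words are binary, and $\varepsilon$ is the empty word. The graph has five parts.

- *Wires.* For each word $x$ of length $k$, there is a path $(x,1),\dots,(x,2k)$.
- *Setters.* For $1\le i\le k$ and each bit $b$, there is a complete binary tree $S_i^b$ on the words of length at most $k-1$, with top node $p_i^b$. Its leaf $a$ is adjacent to $(x,i)$, where $x$ is obtained by inserting $b$ into $a$ at position $i$.
- *Prefix tree.* There is one more complete binary tree, on the words of length at most $k$. Its leaf $x$ is adjacent to $(x,2k)$.
- *Circuits.* For $1\le i\le k$ and $|a|\le i-1$, there are two nodes $q_{i,a}^0,q_{i,a}^1$. If $|a|=i-1$, then $q_{i,a}^b$ is adjacent to the node $ab$ of the prefix tree. If $|a|<i-1$, there are four more nodes $g_{i,a}^{b,b'}$, each adjacent to $q_{i,a0}^b$, $q_{i,a1}^{b'}$ and $q_{i,a}^{b\oplus b'}$. We write $q_i^b=q_{i,\varepsilon}^b$.
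- *Links.* For $i<k$, the node $q_i^b$ is adjacent to $p_{i+1}^b$.

The graph is connected, has maximum degree at most four, and has $n=\Theta(k2^k)$ nodes. The feature of a node gives its kind, its index $i$ if it has one, and its position on a wire or the length of its word. It reveals no bits. The starting node $r=p_1^0$ carries an additional mark.

**The outputs of $q_k^0$ and $q_k^1$ differ.** Consider the stable 1-WL coloring, whose colors $\mathcal W$ separates. The mark separates $p_1^0$ from $p_1^1$. Suppose $p_j^0$ and $p_j^1$ have different colors for all $j\le i$.

Going down the setters and along the wires, wires that differ in their first $i$ bits have different colors at every position. Going up the prefix tree, nodes of depth at least $i$ that differ in their first $i$ bits have different colors. So each node of depth $i$ has a unique color. Going up circuit $i$, each node is identified by its feature and its uniquely colored neighbors below. Hence $q_i^0$ and $q_i^1$ have different colors, and so do $p_{i+1}^0$ and $p_{i+1}^1$ if $i<k$. The claim follows by induction.

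**Two kinds of symmetry.** Let $e$ be a word of length $j-1$, where $1\le j\le k$. On the wires and the prefix tree, let $\sigma_e$ flip bit $j$ of every word that properly extends $e$. We extend it to the circuits.

- Circuits $i<j$ are fixed.
- In circuit $j$, flip the superscript of $q_{j,a}^b$ for every prefix $a$ of $e$. For every proper prefix $a$ of $e$, flip the first superscript of $g_{j,a}^{b,b'}$ if $a0$ is a prefix of $e$, and the second otherwise.
- In circuits $i>j$, flip bit $j$ of every word $a$ that properly extends $e$, and exchange the two superscripts of $g_{i,e}^{b,b'}$.

The map $\sigma_e$ preserves features and all edges among the wires, the prefix tree and the circuits. It swaps $q_j^0$ with $q_j^1$ and fixes $q_i^b$ for $i\ne j$.

For $j\ge2$, let $\varphi_j$ be the composition of the $2^{j-1}$ maps $\sigma_e$ with $|e|=j-1$. It flips bit $j$ of every wire. Since $2^{j-1}$ is even, it fixes every $q_i^b$. Extend it to the setters by exchanging $S_j^0$ with $S_j^1$ and, in every other setter, flipping the bit that corresponds to bit $j$ of $x$. Then $\varphi_j$ fixes $r$ and preserves features and degrees. It preserves all edges except the two links $q_{j-1}^bp_j^b$, whose ends it crosses.

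**The symmetries persist.** Consider the lockstep run and fix a position $\ell$ with $k<\ell\le2k$. Let $R$ consist of the wire nodes at positions above $\ell$, the prefix tree and the circuits. For a word $a$, let $f(a)$ be the first round in which the nodes $(x,\ell)$ with $x$ extending $a$ do not all make the same broadcasts. Put $f(a)=\infty$ if there is no such round.

Let $|a|=i-1$ with $1\le i\le k$. We claim that after every round $t\le f(a)$:

- **(A)** $v$ and $\sigma_e(v)$ have equal histories for all $v\in R$ and all words $e$ of length below $k$ that have $a$ as a prefix;
- **(B)** $v$ and $\varphi_j(v)$ have equal histories for all $v\in V$ and all $j>i$.

Both hold after round 1, since $r\notin R$ and $\varphi_j$ fixes $r$. Suppose they hold after round $t-1<f(a)$. By (A), $q_j^0$ and $q_j^1$ have equal histories for $j\ge i$. By (B), $p_j^0$ and $p_j^1$ have equal histories for $j>i$.

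For $j>i$, crossing the links between the pairs $q_{j-1}$ and $p_j$ therefore changes nothing that any node receives in round $t$. This proves (B) for round $t$.

For (A), let $|e|=j-1$. Extend $\sigma_e$ to the top nodes of the setters by swapping $p_{j+1}^0$ with $p_{j+1}^1$, if these exist, and fixing the others. It then preserves all edges that meet $R$. Outside $R$, the neighbors of $R$ that it moves are this pair and some nodes $(x,\ell)$ with $x$ extending $a$. The pair has equal histories. The wire nodes made the same broadcasts in round $t-1$, since $t-1<f(a)$. So $v\in R$ and $\sigma_e(v)$ receive the same messages in round $t$. This proves (A).

**Counting.** If $f(a)=\infty$, then (A) gives $q_k^0$ and $q_k^1$ the same output, which is wrong. So $f(a)$ is finite. By (B), nodes $(x,\ell)$ that share their first $i$ bits have equal histories through round $f(a)$. This has two consequences.

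First, $f(a')>f(a)$ for every word $a'$ of length $i$. Second, in round $f(a)$, the nodes with prefix $a0$ all act alike, and so do those with prefix $a1$. The two groups act differently, so all $2^{k-i}$ nodes of at least one group broadcast.

Summing over the $2^{i-1}$ words $a$ gives $2^{k-1}$ broadcasts at position $\ell$. By the first consequence, different values of $i$ use different rounds. Summing over the $k$ values of $i$ and the $k$ positions $\ell$ gives $k^2\,2^{k-1}=\Omega(n\log n)$ broadcasts. ∎

### D.2 Proof for Theorem 3

**The graphs.** Let $k\ge4$ be even. Take $k$ pairs of *hubs* $y_i^0,y_i^1$. Between any two pairs $i$ and $j$, place four *connectors*, each adjacent to one hub of either pair. The connection is *crossed* if each combination $y_i^b,y_j^e$ has one connector. It is *straight* if two connectors join $y_i^0$ to $y_j^0$ and two join $y_i^1$ to $y_j^1$. A crossed connection becomes straight by changing only edges at pair $j$: reattach the connector of $y_i^b,y_j^e$ from $y_j^e$ to $y_j^b$.

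Hubs have the feature $i$, and connectors have the feature $\{i,j\}$. The starting node $r=y_1^0$ carries an additional mark. We have $n=2k^2$, $m=4k(k-1)$ and $\Delta=2(k-1)$.

For a sequence $I=(i_1,\dots,i_t)$ of distinct indices with $i_1=1$, let $G_I$ have straight connections between consecutive indices and crossed connections elsewhere. For $j\notin I$, write $Ij$ for $I$ extended by $j$. We use two facts.

1. *The output of $r$ differs on $G_I$ and $G_{Ij}$.* Consider the walks from $r$ that visit the pairs $i_1,\dots,i_t,j,i_t,\dots,i_1$ in this order, with one connector between consecutive hubs. In $G_{Ij}$, they all end at the marked node. In $G_I$, some end at $y_1^1$. They have length $4t\le n$, and the output of $\mathcal W$ determines the feature sequences of all walks of this length.
2. *For $j\notin I$, swapping $y_j^0$ with $y_j^1$ extends to an automorphism of $G_I$ that fixes all other hubs.* This holds because all connections of pair $j$ are crossed.

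**The delays.** We use lockstep rounds in which one pair of hubs may be *frozen*. Frozen hubs receive nothing. Every other node receives all messages that are pending for it at the start of the round, in lexicographic order. A *plan* specifies the frozen pair for finitely many initial rounds. Under every plan, the automorphisms of Fact 2 preserve histories. Every plan extends to a valid execution by freezing no further pair.

For $t=1,\dots,k/2$, we construct a sequence $I$ of length $t$ and a plan $P$ such that, after $P$ on $G_I$:

- **(a)** for every $j\notin I$, the four connectors between pairs $i_t$ and $j$ have equal histories;
- **(b)** every hub of a pair outside $I$ has broadcast at least $t-1$ times.

For $t=1$, take the empty plan. Now let $I$ and $P$ be given, and let $j\notin I$.

Follow $P$ and then keep pair $j$ frozen. We claim that all histories are the same on $G_I$ and $G_{Ij}$. The graphs differ only in the edges between pair $j$ and its four connectors to pair $i_t$. The connectors cannot notice the change, because both hubs of pair $j$ have equal histories by Fact 2. The hubs cannot notice it either: they receive messages only during $P$, when the connectors have equal histories by (a). The claim follows by induction over the rounds. By Fact 1, and since outputs cannot be revised, $r$ never outputs while pair $j$ stays frozen.

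Now follow $P$ on $G_I$ and then freeze nothing. In this run, $r$ does output. So pair $j$ must broadcast after $P$, since otherwise all other nodes would have the same histories as when it is frozen. Let $\tau_j$ be the first round after $P$ in which it broadcasts.

Choose $j\notin I$ with the largest $\tau_j$. Let $P'$ follow $P$ and then freeze pair $j$ through round $\tau_j$. On $G_I$, all nodes outside pair $j$ have the same histories through round $\tau_j$ as without this freezing. So every other pair outside $I$ broadcasts once more, and by Fact 2 both of its hubs do. As shown above, the histories under $P'$ are the same on $G_{Ij}$. This proves (b) for $Ij$ and $P'$.

For (a), let $j'\notin Ij$. On $G_I$, the swaps of pairs $j$ and $j'$ act transitively on the four connectors between them. These connectors therefore have equal histories under $P'$, on $G_I$ and hence on $G_{Ij}$.

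At $t=k/2$, there are $k$ hubs outside $I$, and each has broadcast at least $k/2-1$ times. They have sent at least $k(k/2-1)\Delta=\Omega(n^{3/2})$ messages. ∎

### D.3 Proof for Lemma 9

Take a path with $n=2k$ nodes, where each feature consists of the node's position and one bit. A GNN with $n$ layers can collect all features and output whether the bit strings on the two halves are equal.

Given a simulation, Alice runs the left half, which contains $r$, and Bob runs the right half. They take turns. The active player delivers messages until none is pending for their half, and then passes on the messages that were sent across the middle edge. They stop when there is nothing to pass on. This is a valid execution, so it ends with the correct output. The players exchange a number of bits linear in the number of bits sent over the middle edge, counting each message as at least one bit. Deciding equality of two $k$-bit strings deterministically requires $\Omega(k)$ bits of communication [25]. ∎
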